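\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}
\def\zero{\underline{0}}

\title{Descent directions in max-plus regression:\\ a short proof of NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hook's theorem that set covering reduces to deciding
whether the residual of a max-plus $2$-norm regression problem has a descent
direction at the origin. The original argument rounds a descent direction to a
$0/1$ vector by repeatedly merging coordinates. We use instead one counting
inequality, valid for every direction. We keep Hook's matrix and correct the
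constants in his target vector. The same inequality also gives a smaller
reduction.
\end{abstract}

\section{Introduction}

The max-plus semiring is the set $\Rmax=\R\cup\{-\infty\}$ with maximum as its
addition and ordinary addition as its multiplication. A matrix
$A\in\Rmax^{N\times d}$ acts on $\bm{x}\in\Rmax^d$ by
\begin{equation}
(A\otimes\bm{x})_r=\max_{j=1}^{d}(a_{rj}+x_j),\quad r=1,\dots,N.
\end{equation}
Least squares fitting with this product is known as max-plus $2$-norm
regression.

\begin{problem}\label{reg}
Given $A\in\Rmax^{N\times d}$ and $\bm{y}\in\R^N$, minimize the squared residual
$R(\bm{x})=\|A\otimes\bm{x}-\bm{y}\|_2^2/2$ over $\bm{x}\in\Rmax^d$, where
$R(\bm{x})=\infty$ if $A\otimes\bm{x}$ has an infinite entry.
\end{problem}

The $\infty$-norm analogue has an explicit solution \cite[Section 3.5]{butk}.
For the $2$-norm, Hook \cite[Theorem 6.2]{hook17} showed that it is already
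NP-hard to decide whether $R$ has a descent direction at the origin, and hence
to test local minimality. His reduction, for which he acknowledges help from
Henning Makholm, starts from set covering.

\begin{problem}\label{cover}
The input is a list of sets $F_1,\dots,F_m$ with union $\{1,\dots,n\}$ and an
integer $1<k<m$. Call $J\subseteq\{1,\dots,m\}$ a \emph{cover} if
$\bigcup_{j\in J}F_j=\{1,\dots,n\}$. Decide whether there is a cover of size $k$.
\end{problem}

Problem~\ref{cover} is NP-complete, and so is its special case vertex cover, in
which each element lies in exactly two of the sets \cite{karp}. (The excluded
values of $k$ are easy.) These are the only outside results that we use.

\medskip

The difficult half of the reduction is to show that if there is no cover of size
$k$ then none of the infinitely many real directions descends. Hook does this in
three steps. He first rounds a descent direction to a $0/1$ vector, by sorting
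its coordinates into classes and merging adjacent classes according to the signs
of certain partial sums \cite[Lemma 6.1]{hook17}. He then shows that the rounded
vector describes a cover, and finally bounds the size of that cover from the
sign of a quadratic. We replace these three steps by Lemma~\ref{count}, which
bounds a sum of $m$ minima term by term.

The constants printed in \cite{hook17} need a change of sign and a small shift,
without which the stated equivalence is false; see Example~\ref{constants}. We
prove the corrected statement, for the same matrix and all of the same set
covering instances. The hardness result also appears in \cite{hook19}. Our
comments on its proof and constants refer only to \cite{hook17}.

\medskip

Hardness of testing local minimality for general piecewise affine functions is
shown in \cite{nesterov,tianso}. Closer to our setting, Froese, Grillo and
Skutella \cite[Proposition 17 and proof of Theorem 18]{fgs} show that it is
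NP-hard to decide whether a signed sum $\sum w_{jl}|z_j-z_l|$ takes a positive
value. Since $|z_j-z_l|=2\max\{z_j,z_l\}-z_j-z_l$, this gives another route to
the hardness of finding descent directions. That route starts from the hardness
of densest cut, passes through a signed cut problem, and also needs a reduction
to discrete directions, which it obtains by a conic decomposition. The proof
below needs neither an intermediate problem nor a decomposition.

\medskip

Section~\ref{main} contains the whole proof of Hook's theorem.
Section~\ref{small} reuses the lemma to build smaller and sparser hard
instances.

\section{NP-hardness of finding descent directions}\label{main}

All of our matrices have entries in $\{0,-\infty\}$. We specify row $r$ by its
\emph{support} $T_r=\{j~:~a_{rj}=0\}$, which will always be non-empty, and its
\emph{target} $y_r$. Thus $(A\otimes\bm{z})_r=\max_{j\in T_r}z_j$.

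A vector $\bm{z}\in\R^d$ is a \emph{descent direction} for the zero vector
$\zero$ if $R(\mu\bm{z})<R(\zero)$ for all sufficiently small $\mu>0$. Since
$A\otimes(\mu\bm{z})=\mu(A\otimes\bm{z})$ for $\mu>0$, we have
\begin{equation}\label{expand}
R(\mu\bm{z})-R(\zero)=-\mu\langle A\otimes\bm{z},\bm{y}\rangle
+\frac{\mu^2}{2}\|A\otimes\bm{z}\|_2^2 .
\end{equation}
So $\bm{z}=-\bm{u}$ is a descent direction exactly when
\begin{equation}\label{gain}
g(\bm{u}):=\langle A\otimes(-\bm{u}),\bm{y}\rangle
=-\sum_{r=1}^{N}y_r\min_{j\in T_r}u_j
\end{equation}
is positive. If there is no descent direction then \eqref{expand} shows that
$\zero$ minimizes $R$ over $\R^d$. In particular, $\zero$ is a local minimum if
and only if it has no descent direction.

For an instance of Problem~\ref{cover} and $\bm{u}\in\R^m$ define
\begin{equation}
S_i=\{j~:~i\in F_j\},\qquad D(\bm{u})=\sum_{i=1}^{n}\min_{j\in S_i}u_j .
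\end{equation}
The covers are the sets that meet every $S_i$.

\begin{lemma}\label{count}
If there is no cover of size $k$ then, for all non-negative $\bm{u}\in\R^m$ and
all $t\in\R$,
$$
\sum_{l=1}^{m}\min\{t,u_l\}\leq(k+1)D(\bm{u})+(m-k-1)t .
$$
\end{lemma}

\begin{proof}
The terms of $D(\bm{u})$ are non-negative, so each is at most $D(\bm{u})$. Hence
$\{l~:~u_l\leq D(\bm{u})\}$ is a cover. It has at least $k+1$ elements, as
otherwise it could be padded to size $k$. Bound $\min\{t,u_l\}$ by $D(\bm{u})$
for $k+1$ of these indices, and by $t$ for the other $m-k-1$ indices.
\end{proof}

Both ingredients of the lemma are familiar. Obtaining a cover from a threshold is
the basic device in bottleneck problems \cite{ef}, and the termwise bound is the
easy half of the variational formula for the sum of the $k+1$ smallest entries
of a vector \cite{ot,ru}.

\begin{theorem}[{\cite[Theorem 6.2]{hook17}}, with corrected constants]\label{hook}
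Given an instance of Problem~\ref{cover}, let $A$ and $\bm{y}$ be the
$\big(n+m+\binom{m}{2}+1\big)\times m$ regression problem with rows
$$
\begin{array}{ll|l}
\hbox{support} & & \hbox{target}\\ \hline
S_i, & 1\leq i\leq n & c\\
\{j\}, & 1\leq j\leq m & a\\
\{j,l\}, & 1\leq j<l\leq m & b\\
\{1,\dots,m\} & & -nc-ma-\binom{m}{2}b
\end{array}
$$
where
$$
a=\tfrac12\big(m-k-\tfrac32\big),\quad b=-1,\quad c=(|a|+|b|)m^2 .
$$
Then $\zero$ has a descent direction if and only if there is a cover of size $k$.
\end{theorem}

\begin{proof}
The targets sum to zero, so $g(\bm{u})$ is unchanged by adding a constant to all
entries of $\bm{u}$. We may therefore assume that $\min_j u_j=0$. The last row
then drops out of \eqref{gain}, leaving
$g(\bm{u})=\sum_{j<l}\min\{u_j,u_l\}-a\sum_j u_j-cD(\bm{u})$, that is
\begin{equation}\label{brackets}
2g(\bm{u})=\sum_{j=1}^{m}\bigg[\sum_{l=1}^{m}\min\{u_j,u_l\}
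-\big(m-k-\tfrac12\big)u_j\bigg]-2cD(\bm{u}).
\end{equation}

If $J$ is a cover of size $k$, let $\bm{u}$ be $0$ on $J$ and $1$ elsewhere. Then
$D(\bm{u})=0$, and the $j$th bracket is $0$ for $j\in J$ and $\frac12$ for
$j\notin J$. Hence $g(\bm{u})>0$.

If there is no such cover, then Lemma~\ref{count} with $t=u_j$ bounds the $j$th
bracket by $(k+1)D(\bm{u})-u_j/2\leq mD(\bm{u})$. Since $c\geq m^2$, we obtain
$2g(\bm{u})\leq(m^2-2c)D(\bm{u})\leq0$.
\end{proof}

The data $A$ and $\bm{y}$ can be written down in polynomial time. Deciding
whether $\zero$ has a descent direction is therefore NP-hard, and the
complementary problem of deciding whether it is a local minimum is coNP-hard.

\begin{example}\label{constants}
The constants printed in \cite{hook17} are $a=-\frac12(m-k-1)$, $b=1$ and
$c=-(|a|+|b|)m^2$. For $n=m=3$ and $k=2$ they are $(a,b,c)=(0,1,-9)$. The sets
$\{1\},\{2\},\{3\}$ have no cover of size two, and yet
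$g\big([0,1,1]^{\top}\big)=18-1>0$. The cause is that the descent criterion in
\cite[Lemma 6.1]{hook17} has the opposite sign to the one given by
\eqref{expand}.

Negating the targets, so that $(a,b,c)=(0,-1,9)$, is not enough. The sets
$\{1,2\},\{1,3\},\{2,3\}$ have a cover of size two, but now
$g(\bm{u})=-8D(\bm{u})\leq0$ whenever $\min_j u_j=0$.

With the constants of Theorem~\ref{hook}, the indicator vector $\bm{z}$ of a
cover of size $p$ satisfies
$\langle A\otimes\bm{z},\bm{y}\rangle=\frac12(m-p)(k+\frac12-p)$. Up to sign this
is the quadratic displayed in Hook's proof, so these appear to be the intended
constants.
\end{example}

\section{Smaller and sparser instances}\label{small}

The proof of Theorem~\ref{hook} applies Lemma~\ref{count} once for each
coordinate. If we give $t$ a column of its own then one application is enough,
and the $\binom{m}{2}$ rows for pairs are no longer needed.

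\begin{theorem}\label{linear}
Given an instance of Problem~\ref{cover}, let $A$ and $\bm{y}$ be the
$(n+m+2)\times(m+1)$ regression problem with columns $0,1,\dots,m$ and rows
$$
\begin{array}{ll|l}
\hbox{support} & & \hbox{target}\\ \hline
S_i, & 1\leq i\leq n & k+1\\
\{0,l\}, & 1\leq l\leq m & -1\\
\{0\} & & m-k-1\\
\{1,\dots,m\} & & -(n-1)(k+1)
\end{array}
$$
Then $\zero$ has a descent direction if and only if there is a cover of size $k$.
\end{theorem}

\begin{proof}
Write $t$ for coordinate $0$ and $\bm{u}\in\R^m$ for the others. The targets sum
to zero, so we may assume that $\min_l u_l=0$, and then
\begin{equation}\label{single}
g(t,\bm{u})=\sum_{l=1}^{m}\min\{t,u_l\}-(m-k-1)t-(k+1)D(\bm{u}).
\end{equation}
This equals $1$ if $t=1$ and $\bm{u}$ is $0$ on a cover of size $k$ and $1$
elsewhere. If there is no such cover then it is never positive, by
Lemma~\ref{count}.
\end{proof}

The route through \cite{fgs} has the merit of using at most two finite entries
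per row. This restriction also follows from Lemma~\ref{count}.

\begin{corollary}\label{sparse}
For $A\in\{0,-\infty\}^{N\times d}$ with one or two finite entries in each row
and $\bm{y}\in\{-1,1\}^N$, it is NP-hard to decide whether $\zero$ has a descent
direction, and NP-hard to compute the optimal value of Problem~\ref{reg}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{linear} to an instance of vertex cover, so that $|S_i|=2$ for
all $i$. Add a column $m+1$. Replace the last row by rows $\{l,m+1\}$ with target
$-n(k+1)$, for $l=1,\dots,m$, and a row $\{m+1\}$ whose target restores the zero
sum. We now normalize coordinate $m+1$ to be zero, leaving $t\in\R$ and
$\bm{u}\in\R^m$ arbitrary. Then $g$ is the right hand side of \eqref{single} minus
$n(k+1)\delta$, where $\delta=-\sum_l\min\{0,u_l\}\geq0$.

A cover of size $k$ gives $g=1$ as before. If there is none, consider the
non-negative vector $\bm{v}$ with $v_l=u_l+\delta$. Since $\bm{u}\leq\bm{v}$ and
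$D(\bm{v})=D(\bm{u})+n\delta$, Lemma~\ref{count} gives
$$
g\leq\sum_{l=1}^{m}\min\{t,v_l\}-(m-k-1)t-(k+1)D(\bm{v})\leq0 .
$$
The targets are polynomially bounded integers. Replacing each row $r$ by $|y_r|$
copies with target $\operatorname{sign}(y_r)$ does not change $g$, which proves
the first claim.

If $R(\bm{x})$ is finite, then replacing the infinite entries of $\bm{x}$ by its
smallest finite entry does not change $A\otimes\bm{x}$. So, by \eqref{expand}, the
optimal value over $\Rmax^d$ is less than $R(\zero)=N/2$ exactly when $\zero$ has
a descent direction. This proves the second claim.
\end{proof}

\section*{Discussion}

Rounding can be avoided because every non-negative vector $\bm{u}$ already comes
with a cover, namely $\{l~:~u_l\leq D(\bm{u})\}$, and the proof of
Lemma~\ref{count} uses nothing but the size of this one set. In
Theorems~\ref{hook} and~\ref{linear}, any descent direction $\bm{z}$ therefore
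yields a cover of size at most $k$ by a single threshold, applied to
$u_l=\max_{1\leq j\leq m}z_j-z_l$.

As in \cite{hook17}, the instances are very degenerate, since all finite entries
of every row tie for the maximum at the origin. They say nothing about the cost
of testing a point at which few ties occur, or about how well descent methods
perform on noisy data.

\end{document}
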